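# A Characterisation of Parametric Consistency for Multiclass Prediction

Claude

*Autonomous unpublished manuscript*

**Abstract.** A loss is parametrically consistent for a class of models if minimising its risk over the class yields the most accurate classifier in the class. In their study of the hybrid log–hinge loss, Shi et al. showed that for regular classes this requires the loss to be Fisher consistent. We ask what it requires of the class. For convex classes and smooth, strictly convex, Fisher consistent losses we give an exact answer, even when consistency is demanded only on a dense set of distributions. A set of classifiers can be learned in this way if and only if the labels can be ordered at each observation so that the set is closed under pointwise maxima and minima. If there are three or more labels and the loss treats them symmetrically, as the log loss does, only lookup tables remain. Thus the optimality of isotonic regression for binary classification has no symmetric multiclass analogue. We construct an asymmetric hybrid loss that restores it.

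## 1 Introduction

Lookup tables and isotonic regression are two familiar settings in which fitting probabilities also solves the classification problem. In a lookup table each cell is fitted separately, so any Fisher consistent loss will do. In isotonic regression the constraints couple the observations and the model may be wrong. Even so, thresholding the maximum likelihood fit gives the most accurate monotone binary classifier [3]. Linear models have no such guarantee [4].

Shi et al. [13] formalise this property as *$\mathcal F$-consistency*. They prove that, when the class $\mathcal F$ is *regular*, only losses that are Fisher Consistent for Classification (FCC) can have it. This is a condition on the loss. It leaves open which classes have a consistent loss at all, and in particular whether some shape constraint does for three labels what monotonicity does for two.

After some background (§2) we answer these questions for convex classes. We show that consistency of a smooth loss forces an ordering of the labels under which the classifiers form a lattice, although no ordering is present in the assumptions (§3.1). We then show that every such lattice is learned exactly by a hybrid loss that compares each label with its two neighbours (§3.2). For symmetric losses and three or more labels we prove that only lookup tables survive, which settles the question for every hybrid loss with a log component (§4.1). These failures occur on open sets of distributions. Finally, we show that under the original definition of [13] the same collapse occurs for non-smooth and asymmetric convex losses too (§4.2).

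## 2 Losses and Models

Observations $x$ lie in a finite set $\mathcal X$ and labels in $\mathcal Y=\{1,\dots,k\}$, with $k\ge2$. For an infinite observation space, our necessary conditions apply to the closure of the restriction of the class to each finite subset.

We regard a distribution $D$ as an array in $\mathbb R^{\mathcal X\times\mathcal Y}$ and call it *positive* if all its entries are. Rescaling $D$ changes none of the problems below, so we do not normalise it. A classifier $h:\mathcal X\to\mathcal Y$ is identified with the 0/1 array of its graph, so that its accuracy is $\langle D,h\rangle$.

### 2.1 Multiclass Prediction

Predictions depend only on differences of scores, so we take scores in $V=\{u\in\mathbb R^k:\sum_y u_y=0\}$. A *model* is an element $f\in V^{\mathcal X}$. It is *tie-free* if every $f(x)$ has a unique maximiser $h_f(x)$. We write

$$R_h=\{f : h(x)\in\operatorname{argmax}_y f_y(x)\text{ for all }x\}.$$

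Throughout, a *class* $\mathcal F$ is a closed convex set of models in which, for every $x$ and $y$, some model has $y$ as its unique maximiser at $x$. This is the second of the two regularity properties of [13]. We do not need the first. The *classifiers of $\mathcal F$* are

$$\mathcal H=\{h_f: f\in\mathcal F\text{ tie-free}\}.$$

No difference $f_a(x)-f_b(x)$ with $a\neq b$ vanishes identically on $\mathcal F$. Hence models with distinct scores at every observation are dense in $\mathcal F$, and $\mathcal H$ uses every label at every observation.

A member of $\mathcal H$ is *best* for an array $d$ if it maximises $\langle d,\cdot\rangle$ over $\mathcal H$. A *face* is the set of all best classifiers for some $d$, which is said to *expose* it. An *edge* is a face with two members. By adding a constant at each observation we may take $d$ to be positive, or to lie in $V^{\mathcal X}$.

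Faces are the vertex sets of the faces of the polytope $\operatorname{conv}\mathcal H$, and we use three standard facts about them [16]. A face of a face is a face. Each face is connected by its edges. Within a face, a maximiser of a linear function can be reached from any vertex along strictly improving edges. Note also that restricting the labels allowed at each observation gives a face whenever the result is non-empty.

### 2.2 Smooth Losses and the Hybrid Loss

We allow a loss $\ell_x(u,y)\ge0$ to depend on the observation. It is always assumed to be convex in $u\in V$, with $\bar\ell_x=\sum_y\ell_x(\cdot,y)$ having bounded sublevel sets. The risk

$$L_D(f)=\sum_{x,y}D(x,y)\,\ell_x(f(x),y)$$

is defined for every real array $D$. For positive $D$ its minimisers over $\mathcal F$ form a non-empty compact convex set. If $D_n\to D$, then minimisers for $D_n$ stay bounded and accumulate only at minimisers for $D$.

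A loss is *FCC* if, for every $x$ and every positive $q\in\mathbb R^k$, each minimiser $u\in V$ of $\sum_yq_y\ell_x(u,y)$ satisfies $\operatorname{argmax}u\subseteq\operatorname{argmax}q$ (cf. [13, 14]). We call a loss *smooth* if it is FCC and, for each $x$,

1. $\bar\ell_x$ is strictly convex, and
2. each $\ell_x(\cdot,y)$ is twice continuously differentiable near $0$, and $Q_x=\nabla^2\bar\ell_x(0)$ is positive definite on $V$.

A loss is *symmetric* if it is unchanged when the same permutation is applied to the scores and the label.

The log loss $\ell_L(u,y)=\ln\sum_je^{u_j}-u_y$ is smooth and symmetric. So is the squared loss $\|u+\mathbf 1/k-e_y\|^2$, which covers constraints that are convex in the predicted probabilities. The hybrid loss of [13] is

$$\ell_\alpha(u,y)=\alpha\,\ell_L(u,y)+(1-\alpha)\Big[1-u_y+\max_{j\ne y}u_j\Big]_+ .$$

For $k=2$ it equals $\phi_\alpha(u_y-u_{y'})$, where $y'$ is the other label and

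$$\phi_\alpha(s)=\alpha\ln(1+e^{-s})+(1-\alpha)[1-s]_+ .$$

Since $\phi_\alpha'(0)<0$, the binary hybrid loss is FCC, and it is smooth when $\alpha>0$.

### 2.3 Parametric Consistency

A *tie-breaker* picks a member of each non-empty subset of $\mathcal Y$, and so turns every model into a classifier. In [13] a loss is *$\mathcal F$-consistent* if, for every distribution and every tie-breaker, each risk minimiser has the least misclassification error in $\mathcal F$. A loss can fail this test at a single degenerate distribution. We therefore work mostly with a notion that ignores such exceptions.

We say a loss is *generically $\mathcal F$-consistent* if, for a dense set of positive $D$, every minimiser of $L_D$ over $\mathcal F$ is tie-free and its classifier is best for $D$.

Failure of this property is visible in large samples. For a smooth loss it gives an open set of distributions, which may be taken to share a unique best classifier, on which the minimiser is tied or wrong. If the data come from that set, then so does the empirical distribution with probability tending to one. Empirical risk minimisation with random tie-breaking then misses the best classifier with probability at least $1/2-o(1)$.

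Earlier work on restricted classes has mostly fixed a kind of class and compared losses. Long and Servedio [12] and Zhang and Agarwal [15] treat realisable distributions. Awasthi et al. [1] give bounds for arbitrary distributions, but these contain minimisability gaps that need not vanish. Duchi et al. [7] characterise the losses that remain consistent when a quantiser is learned together with the classifier. The closest work we know is that of Kitagawa et al. [9], who study constrained binary classification and show that the hinge loss is consistent for monotone classes. The results below differ in giving necessary and sufficient conditions on the classifiers, for any number of labels.

## 3 Generic Consistency for Smooth Losses

We call a set of classifiers *ordinal* if there is a total order $<_x$ on $\mathcal Y$ for each $x$ such that the set is closed under pointwise maxima and minima. The basic example is the set of monotone maps from a partially ordered $\mathcal X$ to $\{1,\dots,k\}$.

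### 3.1 Consistency Forces an Order

**Theorem 1.** *If some smooth loss is generically $\mathcal F$-consistent, then the classifiers of $\mathcal F$ form an ordinal set.*

The proof has an analytic part and a combinatorial part. When several classifiers are equally accurate, the risk minimiser must be tied between them. If the constraints could hold this tie in place under perturbations spanning every direction, it would persist on an open set. So every face has a direction in which the model is free to move both ways, and we show that this direction ranks the labels coherently. An induction over faces then refines the rankings into total orders.

For a face $F$, let $Z_F\subseteq V^{\mathcal X}$ be the span of the differences of its members. Given an edge $\{h,h'\}$ and an array $v$, define $g(v)\in\mathbb R^{\mathcal X}$ by

$$g_x(v)=v_{h(x)}(x)-v_{h'(x)}(x).$$

We say $v$ *orients* $F$ if, for each edge in $F$, the numbers $g_x(v)$ with $h(x)\ne h'(x)$ are all positive, all negative or all zero.

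**Lemma 1.** *Let a smooth loss be generically $\mathcal F$-consistent. There is a block diagonal map $B$ on $V^{\mathcal X}$, with each block $B_x$ a positive multiple of $Q_x$, that has the following property. For every face $F$ with $|F|\ge2$ there is a non-zero $z\in Z_F$ such that*

$$g(B^{-1}z)\ \text{ is a multiple of }\ g\big(B^{-1}(h-h')\big)\quad\text{for every edge }\{h,h'\}\subseteq F. \tag{1}$$

*In particular, $v=B^{-1}z$ orients $F$ and $\langle v,\cdot\rangle$ is not constant on $F$.*

*Proof.* The last sentence follows from (1) because $B$ is positive definite. Indeed, $g_x(B^{-1}(h-h'))>0$ wherever $h(x)\neq h'(x)$, and $\langle v,z\rangle>0$. We prove (1) in four steps.

*Step 1: the loss near the origin.* Fix $x$ and let $u(q)$ be the unconstrained minimiser of $\sum_yq_y\ell_x(u,y)$. By FCC and continuity, every maximiser of $q$ maximises $u(q)$. Hence $u(\mathbf 1)=0$ and $\nabla\bar\ell_x(0)=0$. For $d\in V$ the implicit function theorem gives

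$$u(\mathbf 1+td)=tMd+o(t),\qquad Md=-Q_x^{-1}\sum_yd_y\nabla\ell_x(0,y).$$

Take $d^i=\mathbf 1/k-e_i$. Every label other than $i$ maximises $Md^i$, so $Md^i$ is a non-negative multiple of $d^i$. The only linear relation among the $d^i$ is that they sum to zero, so $M=\kappa_xI$ with $\kappa_x\ge0$. If $\kappa_x=0$, then all the gradients $\nabla\ell_x(0,y)$ vanish and $u(q)=0$ for every $q$, contradicting FCC.

Put $B_x=\kappa_xQ_x$ and $D^0(x,y)=\kappa_x>0$. We have shown that

$$\nabla L_{D^0}(0)=0,\qquad \nabla^2L_{D^0}(0)=B,\qquad -\nabla L_d(0)=Bd\quad\text{for } d\in V^{\mathcal X}. \tag{2}$$

*Step 2: passing to a cone.* For positive $D$ the minimiser $f[D]$ over $\mathcal F$ is unique and continuous in $D$. If $h$ is best for $D$, then it is uniquely best on a neighbourhood of $D+th$ for each $t>0$. Generic consistency and continuity therefore give

$$f[D]\in R_h\quad\text{whenever $h$ is best for $D$}. \tag{3}$$

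Every member of $\mathcal H$ is best for $D^0$, so $f[D^0]=0$ and $0\in\mathcal F$. As $t\downarrow0$ the sets $\mathcal F/t$ increase. Let $C$ be the closure of their union, a closed convex cone containing $\mathcal F$. We write $\Pi$ for projection in the norm $\|f\|_B^2=\langle f,Bf\rangle$. Polars and orthogonal complements refer to the ordinary inner product on $V^{\mathcal X}$ unless stated otherwise.

We use the following fact twice. Suppose convex functions converge uniformly on bounded sets to a positive definite quadratic, and are minimised over increasing closed convex sets. Then their minimisers converge to the minimiser of the quadratic over the closure of the union. To see this, note that eventually some feasible point inside a given small sphere around the limiting minimiser beats all feasible points on the sphere, and apply convexity.

The model $f[D^0+td]/t$ minimises $t^{-2}\big(L_{D^0+td}(tf)-L_{D^0+td}(0)\big)$ over $f\in\mathcal F/t$. By (2) these functions converge to $\frac12\|f\|_B^2-\langle Bd,f\rangle$, so $f[D^0+td]/t\to\Pi_C(d)$. With (3) this gives

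$$\Pi_C(d)\in R_h\quad\text{whenever $h$ is best for }d\in V^{\mathcal X}. \tag{4}$$

*Step 3: a free direction.* For a face $F$ define

$$E_F=C\cap\bigcap_{h\in F}R_h,\qquad N_F=\{\xi\in V^{\mathcal X}:\ \langle\xi,\cdot\rangle\le0\text{ on }C,\ \langle\xi,\cdot\rangle=0\text{ on }E_F\},$$

and let $\Lambda_F=N_F^\perp$. We claim that if $|F|\geq2$ then

$$B^{-1}z\in\Lambda_F\quad\text{for some non-zero }z\in Z_F. \tag{5}$$

Suppose not. Let $r=\dim Z_F$ and let $W$ be the orthogonal complement of $Z_F$ in $\mathbb R^{\mathcal X\times\mathcal Y}$. The orthogonal projections onto $Z_F$ of the vectors $B^{-1}\xi$, for $\xi\in N_F$, span $Z_F$. So there are $\xi_1,\dots,\xi_r\in N_F$ for which

$$\Psi_0(D,s)=D+B^{-1}\sum_is_i\xi_i$$

is a linear isomorphism from $W\times\mathbb R^r$ to $\mathbb R^{\mathcal X\times\mathcal Y}$.

Let $d$ expose $F$ and put $D^*=D^0+td\in W$, with $t>0$ small. For $D\in W$ near $D^*$ the set of best classifiers is still $F$, so $f[D]\in E_F$ by (3). In particular $f[D]$ has a tie.

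For $f$ near $0$, let $J(f)$ be the linear map $\delta\mapsto-\nabla L_\delta(f)$ on $V^{\mathcal X}$. It is continuous in $f$, and $J(0)=B$. For $D\in W$ near $D^*$ and small $s\ge0$, set

$$\Psi(D,s)=D+J(f[D])^{-1}\sum_is_i\xi_i .$$

Replacing $D$ by $\Psi(D,s)$ adds $\sum_is_i\xi_i$ to the negative gradient of the risk at $f[D]$. This vector is an outward normal to $\mathcal F$ at $f[D]$, because $\mathcal F\subseteq C$ and $f[D]\in E_F$. Hence $f[\Psi(D,s)]=f[D]$, and every distribution in the image of $\Psi$ has a tied minimiser.

Now consider the ball of radius $\rho$ about $(D^*,2\rho\mathbf 1)$ in $W\times\mathbb R^r$. On it $s\geq0$ and $\|s\|\le(2\sqrt r+1)\rho$. Taking $t$ and then $\rho$ small makes $J(f[D])^{-1}$ as close to $B^{-1}$ as we wish, so we can ensure that $\|\Psi-\Psi_0\|\le\rho/(2\|\Psi_0^{-1}\|)$ on the ball. As $\Psi$ is continuous, Brouwer's fixed point theorem shows that its image contains an open ball. This contradicts generic consistency and proves (5).

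*Step 4: edges.* Let $e=\{h,h'\}$ be an edge and let $f^*$ lie in the relative interior of $E_e$. The sets $C-sf^*$ increase with $s\ge0$. The closure $K$ of their union is a convex cone with polar $N_e$, so $K$ is invariant under translation by $\Lambda_e$. By the fact in Step 2,

$$\Pi_K(d)=\lim_{s\to\infty}\big(\Pi_C(d+sf^*)-sf^*\big).$$

If $h$ is best for $d$ then it is best for $d+sf^*$, since $f^*\in R_h$. As $g(f^*)=0$, (4) gives $g(\Pi_K(d))\ge0$ coordinatewise. Likewise $g(\Pi_K(d))\le0$ if $h'$ is best for $d$.

Let $d$ expose $e$, so that $g(\Pi_K(d))=0$. For $v\in\Lambda_e$ and small $t>0$, one of $h,h'$ is best for $d+tv$, and $\Pi_K(d+tv)=\Pi_K(d)+tv$. Thus $g(v)\ge0$ or $g(v)\le0$. The subspace $g(\Lambda_e)$ therefore has no non-zero vector with coordinate sum zero, so its dimension is at most one. By (5) applied to $e$, it is spanned by $g(B^{-1}(h-h'))$.

Finally, if $e\subseteq F$ then $E_F\subseteq E_e$, so $N_e\subseteq N_F$ and $\Lambda_F\subseteq\Lambda_e$. The vector $z$ in (5) thus satisfies (1). ∎

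We now turn to the combinatorial part. Given $v$, let $h\sqcup h'$ equal $h'$ wherever $v$ gives $h'(x)$ a strictly higher score than $h(x)$, and equal $h$ elsewhere. Define $h\sqcap h'$ in the same way with "lower" in place of "higher". The next lemma holds for the faces of any set of classifiers.

**Lemma 2.** *If $v$ orients $F$, then $F$ is closed under $\sqcup$ and $\sqcap$.*

*Proof.* Given $h,h'\in F$, consider the face of members of $F$ that take a value in $\{h(x),h'(x)\}$ at every $x$. Within it, follow strictly improving edges from $h$ and from $h'$ to maximisers $\hat h$ and $\hat h'$ of $\langle v,\cdot\rangle$. Each step strictly raises the score at every observation it changes. So $\hat h=h$ wherever $h$ scores at least as high as $h'$, and $\hat h'=h'$ at the remaining observations.

The maximisers form a face, and $g(v)=0$ on each of its edges. Hence $\hat h$ and $\hat h'$ have equal scores at every observation, which forces $\hat h=h\sqcup h'$. For $\sqcap$, use $-v$. ∎

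**Lemma 3.** *(a) For $S\subseteq\mathcal X$, every three-element face of the restriction $\mathcal H|_S$ is the restriction of a three-element face of $\mathcal H$.*

*(b) Under the hypothesis of Theorem 1, a classifier belongs to $\mathcal H$ if on each pair of observations it agrees with some member of $\mathcal H$.*

*Proof.* (a) The points of $\operatorname{conv}\mathcal H$ that restrict into the given triangle form a face of the polytope. Those that restrict to its barycentre are cut out of this face by two linear equations. A vertex of that section lies in a face of dimension at most two. The vertices of this last face restrict to corners of the triangle, and all three corners must occur. Restriction is therefore an affine bijection from it to the triangle.

(b) Suppose $h_0\notin\mathcal H$ is a counterexample. Take a minimal $S$ with $h_0|_S\notin\mathcal H|_S$. It contains three distinct points $x_1,x_2,x_3$. By minimality, $\mathcal H|_S$ has a member $h_i$ that differs from $h_0|_S$ only at $x_i$. These three members form a face of $\mathcal H|_S$: allow only the labels they use, then maximise agreement with $h_0$.

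Lift this face to $F$ by (a), and take $v$ from Lemma 1. Put $\gamma_i=v_{h_i(x_i)}(x_i)-v_{h_0(x_i)}(x_i)$. Since $v$ orients $F$, we have $\operatorname{sign}\gamma_i=-\operatorname{sign}\gamma_j$ for all $i\ne j$, so all three are zero. Then $g(v)=0$ on every edge of $F$, and $\langle v,\cdot\rangle$ is constant on $F$. This contradicts Lemma 1. ∎

*Proof of Theorem 1.* Call orders $(<_x)$ *good* for a face $F$ if the following holds. Whenever $h,h'\in F$ take values $(a,b)$ and $(a',b')$ at two observations $(x,x')$, and no member of $F$ takes the values $(a,b')$ there,

$$a<_xa'\iff b<_{x'}b'. \tag{6}$$

Good orders for $\mathcal H$ suffice. At any two observations, the maximum or minimum of $h,h'\in\mathcal H$ either agrees with one of them, or is a mixed pair on which they are oppositely ordered. By (6) such a mixed pair occurs in $\mathcal H$. Lemma 3(b) then shows that $\mathcal H$ is ordinal.

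We construct good orders by induction on $|F|$. Any orders are good when $|F|=1$. Otherwise take $v$ from Lemma 1. A *block* at $x$ is a level set of $v(x)$ containing a label that $F$ uses at $x$. Call two blocks *linked* if exactly the same members of $F$ pass through them.

For each class of linked blocks, choose $h_0\in F$ passing through them. Let $F_0$ consist of the members of $F$ that lie in the same block as $h_0$ at every observation. It is a face, and it is smaller than $F$ because $\langle v,\cdot\rangle$ is constant on it. Order the labels within each block of the class by good orders for $F_0$. Order labels in different level sets by $v$, and make any remaining choices arbitrarily.

To verify (6), first observe that under its hypothesis

$$\operatorname{sign}\big(v_a(x)-v_{a'}(x)\big)=\operatorname{sign}\big(v_b(x')-v_{b'}(x')\big). \tag{7}$$

Otherwise one of $h\sqcup h'$, $h'\sqcup h$, $h\sqcap h'$, $h'\sqcap h$ would take the values $(a,b')$, contrary to Lemma 2. If the common sign is non-zero we are done. So suppose that $a,a'$ lie in a block $A$ at $x$, and $b,b'$ lie in a block $A'$ at $x'$.

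We claim that these blocks are linked. Suppose $h''\in F$ has $h''(x)\in A$ and $h''(x')=j\notin A'$. Then $h\sqcup h''$ or $h\sqcap h''$ takes the values $(a,j)$, and this classifier violates (7) together with $h'$. Suppose instead that $h''(x)=i\notin A$ and $h''(x')\in A'$. Then $h'\sqcup h''$ or $h'\sqcap h''$ takes the values $(i,b')$, and it violates (7) together with $h$. This proves the claim.

Let $h_0$ and $F_0$ be those chosen for the class of $A$ and $A'$. The classifiers $(h\sqcup h_0)\sqcap h_0$ and $(h'\sqcup h_0)\sqcap h_0$ belong to $F_0$ and still take the values $(a,b)$ and $(a',b')$. The pair $(a,b')$ does not occur in $F_0$, so (6) holds by induction. ∎

### 3.2 A Hybrid Loss for Ordered Labels

The converse requires a loss that respects the orders. Number the labels at each observation in increasing order, and define the *neighbour hybrid loss*

$$\ell^{\mathrm{nb}}_\alpha(u,y)=\sum_{j\in\mathcal Y:\ |j-y|=1}\phi_\alpha(u_y-u_j).$$

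For $\alpha=1$ this is a local proper scoring rule of the kind studied in [6]. Its unconstrained minimiser satisfies $u_{j+1}-u_j=\ln(q_{j+1}/q_j)$, so it is FCC. It is also smooth, as one sees by using the differences $u_{j+1}-u_j$ as coordinates.

**Theorem 2.** *Let $\mathcal H$ be an ordinal set that uses every label at every observation. There is a class $\mathcal F$ with classifiers $\mathcal H$ such that $\ell_\alpha^{\mathrm{nb}}$ is generically $\mathcal F$-consistent for every $\alpha\in[0,1]$. Moreover, for every positive $D$ and every minimiser, breaking all ties upwards gives a best classifier, and so does breaking them all downwards.*

The proof reduces the problem to a single isotonic regression. It combines the cumulative encoding of ordered labels [8, 10], Birkhoff's representation of rings of sets [5], and the level set argument for isotonic regression [3].

*Proof.* Let $\mathcal P=\mathcal X\times\{1,\dots,k-1\}$ and $U_h=\{(x,j)\in\mathcal P:h(x)>j\}$. The sets $U_h$ with $h\in\mathcal H$ are closed under union and intersection, and include $\emptyset$ and $\mathcal P$. Write $p\preceq p'$ if every such set containing $p$ contains $p'$. The sets $U_h$ are then exactly the upper sets of $\preceq$.

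Put $s_{(x,j)}=f_{j+1}(x)-f_j(x)$ and

$$\mathcal F=\{f:\ s_p\le s_{p'}\text{ whenever }p\preceq p'\}.$$

Since $(x,j+1)\preceq(x,j)$, each $f(x)$ is a concave sequence. So $f\in\mathcal F$ is tie-free exactly when no $s_p$ vanishes, and then $U_{h_f}=\{s>0\}$. Every upper set arises in this way with $s=\pm1$, so the classifiers of $\mathcal F$ are $\mathcal H$.

For $p=(x,j)$ define

$$\delta_p=D(x,j+1)-D(x,j),\qquad \psi_p(t)=D(x,j+1)\phi_\alpha(t)+D(x,j)\phi_\alpha(-t).$$

The accuracy of $h$ is a constant plus $\sum_{p\in U_h}\delta_p$. The risk is $\sum_p\psi_p(s_p)$, and $\psi_p'(0)=\phi_\alpha'(0)\delta_p$ with $\phi'_\alpha(0)<0$.

Let $s$ be a minimiser, let $U^*$ be either $\{s>0\}$ or $\{s\ge0\}$, and let $U$ be any upper set. Raising $s$ by a small constant on $U\setminus U^*$ preserves the constraints, so the right derivatives of the $\psi_p$ there have a non-negative sum. As $s_p\le0$ on this set, convexity gives $\sum_{U\setminus U^*}\psi'_p(0)\ge0$, that is, $\sum_{U\setminus U^*}\delta_p\le0$. Lowering $s$ on $U^*\setminus U$ similarly gives $\sum_{U^*\setminus U}\delta_p\ge0$.

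So both choices of $U^*$ give best classifiers. When the best classifier is unique they coincide, and the minimiser is tie-free. ∎

Theorems 1 and 2 together say that the sets of classifiers that a smooth loss can learn from a convex class are exactly the ordinal ones.

## 4 Multiclass Classification

We call $\mathcal H$ a *table* if there are a partition of $\mathcal X$ into cells and permutations $\pi_x$ of $\mathcal Y$ such that $\mathcal H$ consists of all $h$ for which $\pi_x(h(x))$ is constant on each cell. In a table, the labels of two observations either determine each other or are unrelated.

### 4.1 Symmetric Losses

The loss of Theorem 2 is symmetric when $k=2$. The next theorem shows that for $k\ge3$ its asymmetry cannot be avoided.

**Theorem 3.** *Let $k\ge3$. If a symmetric smooth loss is generically $\mathcal F$-consistent, then the classifiers of $\mathcal F$ form a table.*

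The proof finds a triangular face that uses two labels at one observation and three at another. For a symmetric loss, condition (1) has no non-zero solution on such a face.

*Proof.* By symmetry each $Q_x$ commutes with all permutations, so $B_x$ is a multiple of the identity on $V$. Condition (1) then says that, on each edge, $g_x(z)$ has the same value at every observation where the two classifiers differ.

Fix $x\neq x'$ and view $H=\mathcal H|_{\{x,x'\}}$ as a subset of the $k\times k$ grid. It meets every row and every column. Suppose it is neither the whole grid nor the graph of a bijection. We claim that, after possibly exchanging $x$ and $x'$, it has a face

$$\{(a,b_1),(a,b_2),(a',b_3)\}\quad\text{with }a\ne a'\text{ and }b_1,b_2,b_3\text{ distinct}. \tag{8}$$

The first case is that some row or column, say row $a$, has at least two entries but is not full. Choose $b_1,b_2$ in that row, $b_3$ outside it, and $a'$ with $(a',b_3)\in H$. Among the members of $H$ in $\{a,a'\}\times\{b_1,b_2,b_3\}$, those in (8) are the maximisers of $\mathbf 1[h(x)=a]+\mathbf 1[h(x')=b_3]$.

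The second case is that every row and column is full or has a single entry. Since $H$ is not a bijection, one of them is full, say row $a$. Since $H$ is not the whole grid, some row $a'$ has a single entry $b_3$. As $k\ge3$, we can choose two further labels $b_1,b_2$. Among the members of $H$ in $\{a,a'\}\times\{b_1,b_2,b_3\}$, those in (8) are now the maximisers of $\mathbf 1[h(x)=a']+\mathbf 1[h(x')\ne b_3]$.

By Lemma 3(a), the face (8) lifts to a face $\{h_1,h_2,h_3\}$ of $\mathcal H$, listed in the same order. Write the vector given by Lemma 1 as $z=s_1(h_1-h_3)+s_2(h_2-h_3)$. Equating $g_x(z)$ and $g_{x'}(z)$ on the edges $\{h_1,h_3\}$ and $\{h_2,h_3\}$ gives

$$2(s_1+s_2)=2s_1+s_2,\qquad 2(s_1+s_2)=s_1+2s_2 .$$

Hence $z=0$, a contradiction.

So every pair of observations is either unconstrained or related by a bijection. The second alternative defines an equivalence relation, whose classes we take as cells. By Lemma 3(b), any assignment of labels to one representative of each cell extends to a member of $\mathcal H$. Thus $\mathcal H$ is a table. ∎

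Conversely, every table is learned by any symmetric FCC loss that does not depend on $x$. Take one free vector $u\in V$ for each cell and set $f_y(x)=u_{\pi_x(y)}$. The risk then splits into one unconstrained conditional risk per cell. We can now give the full answer for the hybrid loss.

**Corollary 1.** *Let $0<\alpha\le1$, and let $\mathcal H$ use every label at every observation. There is a class with classifiers $\mathcal H$ for which $\ell_\alpha$ is generically consistent if and only if either*

1. *$k=2$ and $\mathcal H$ is ordinal, or*
2. *$k\ge3$, $\alpha=1$ and $\mathcal H$ is a table.*

*Proof.* For $k=2$ the loss is smooth and equals $\ell^{\mathrm{nb}}_\alpha$, so Theorems 1 and 2 apply. For $k\ge3$ and $\alpha=1$, use Theorem 3 and its converse.

Let $k\ge3$ and $\alpha<1$, and suppose generic consistency holds. The derivation of (3) used only strict convexity. Applying (3) to the uniform distribution gives $0\in\mathcal F$.

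Write $u_{(1)}\ge u_{(2)}$ for the two largest entries of $u\in V$. The sum of the log losses is least at $0$, and each hinge is at least its argument, so

$$\bar\ell_\alpha(u)-\bar\ell_\alpha(0)\ge(1-\alpha)\big((k-1)u_{(1)}+u_{(2)}\big)\ge c\|u\|$$

for some $c>0$. The last step uses $u_{(2)}\ge-u_{(1)}/(k-1)$ and $k\geq3$. Since $\ell_\alpha$ is Lipschitz, the all-tied model $0$ minimises $L_D$ for every $D$ near the uniform distribution, a contradiction. ∎

As an illustration, take $k=3$, two observations, and the likelihood ratio constraints

$$f_{j+1}(x)-f_j(x)\le f_{j+1}(x')-f_j(x'),\qquad j=1,2.$$

The classifiers of this class are those with $h(x)\le h(x')$. Let

$$D(x,\cdot)=\tfrac1{24}(8,1,5),\qquad D(x',\cdot)=\tfrac1{24}(4,5,1).$$

The log loss fits probabilities proportional to $(8,3,3)$ and $(4,3,3)$. Indeed, this fit is feasible, and its residuals $\frac1{12}(0,-1,1)$ and $\frac1{12}(0,1,-1)$ form an outward normal to the active constraint $j=2$. It predicts the labels $(1,1)$, although the Bayes classifier $(1,2)$ is in the class. The class and loss of Theorem 2 return $(1,2)$. Theorem 3 says that the log loss cannot be made generically consistent for these classifiers by any other choice of convex constraints.

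### 4.2 Arbitrary Convex Losses

Theorems 1 and 3 do not extend to all convex losses. Take three observations, and let $\mathcal H$ contain the classifiers that use a label other than $1$ at most once. This set is not ordinal: two observations must order the labels $1$ and $2$ alike, and then a maximum or minimum uses $2$ twice.

Let $\mathcal F$ be the convex hull of the arrays $h-\mathbf 1/k$ with $h\in\mathcal H$. In a mixture of members of $\mathcal H$, the weights of label $1$ at any two observations sum to at least one. Hence the classifiers of $\mathcal F$ are exactly $\mathcal H$. On $\mathcal F$, the hinge loss $\sum_{j\ne y}[1+u_j]_+$ of Lee et al. [11] equals $k-1-u_y$, so it is generically consistent.

Under the original definition of [13], however, no convex loss escapes. Call a tie-breaker a *priority rule* if it picks the largest label in some fixed order on $\mathcal Y$.

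**Theorem 4.** *Let $k\ge3$, and suppose some loss, not necessarily smooth or symmetric, is $\mathcal F$-consistent. Then there is a partition of $\mathcal X$ such that, under every priority rule, the classifiers obtained from $\mathcal F$ are exactly those that are constant on each cell.*

Here the tie-breakers supply the orders that Lemma 1 had to construct.

*Proof.* Fix a priority rule $T$ and let $\mathcal H_T\supseteq\mathcal H$ be the set of classifiers it produces. Let a positive $D$ expose an edge $\{h,h'\}$ of $\mathcal H_T$. By consistency, the minimisers for $D$ lie in $R_h\cup R_{h'}$. Taking limits of minimisers for $D+th$ and $D+th'$ shows that they meet both of these closed sets.

The minimisers form a connected set, so one of them lies in $R_h\cap R_{h'}$. The rule $T$ turns it into $h$ or $h'$, and that classifier must be pointwise at least the other. The ranks of the labels therefore orient $\mathcal H_T$. By Lemma 2, $\mathcal H_T$ is closed under maxima and minima in the order of $T$.

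In particular, $\mathcal H_T$ contains the classifier that always predicts the lowest label, and this can only come from a tie-free model. As $T$ is arbitrary, $\mathcal H$ contains every constant classifier.

Fix $x\ne x'$ and let $H=\mathcal H|_{\{x,x'\}}$. Suppose $(a,b)\in H$ with $a\ne b$, and let $c$ be any third label. Choose $T$ with $a$ lowest and $c$ next. Taking a minimum with the constant classifier $c$, we obtain a model that has $a$ as its unique maximiser at $x$ and $c$ as a maximiser at $x'$. Mix into it a small amount of a model whose scores are distinct at every observation and which has $c$ on top at $x'$. The result is tie-free, so $(a,c)\in H$. In the same way $(c,b)\in H$.

For $k\ge3$ these two moves connect all ordered pairs of distinct labels. Hence $H$ is either the diagonal or the whole grid. Put $x$ and $x'$ in the same cell when $H$ is the diagonal. The same mixing argument shows that $f(x)$ and $f(x')$ then have the same maximisers for all $f\in\mathcal F$. So every member of $\mathcal H_T$ is constant on cells.

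Conversely, let $h$ be constant on cells. For all $x,x'$, choose $h_{xx'}\in\mathcal H$ that agrees with $h$ at $x$ and $x'$. The usual interpolation formula for lattices (cf. [2]) gives $h=\max_x\min_{x'}h_{xx'}\in\mathcal H_T$. ∎

## 5 Conclusion and Discussion

We have determined which sets of classifiers can be learned exactly by minimising a smooth loss over a convex class. They are the ordinal sets, and each is learned by an isotonic regression on differences of adjacent scores. With three or more labels, a symmetric smooth loss learns only tables, and a proper mixture of the log and hinge losses learns none.

Fisher consistency, which [13] shows to be necessary for parametric consistency on regular classes, is therefore far from sufficient. The log loss and the neighbour log loss have the same unconstrained minimisers. Yet for $k\geq3$ only the second can be consistent for a convex class whose classifiers are not a table.

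### 5.1 Future Work

We have not characterised generic consistency for losses that are not smooth. The example in §4.2 shows that the answer is strictly larger, and suggests that it involves closure under weighted voting. We have also not considered consistency under a single, specially chosen tie-breaker.

Our analysis concerns the misclassification error. For structured label costs such as the Hamming distance, the polytope $\operatorname{conv}\mathcal H$ is replaced by a linear image with different edges. Which classes admit a consistent loss in that setting remains open.

## References

[1] P. Awasthi, A. Mao, M. Mohri and Y. Zhong. Multi-class H-consistency bounds. In *NeurIPS*, 2022.

[2] K. A. Baker and A. F. Pixley. Polynomial interpolation and the Chinese remainder theorem for algebraic systems. *Mathematische Zeitschrift*, 143, 1975.

[3] R. E. Barlow, D. J. Bartholomew, J. M. Bremner and H. D. Brunk. *Statistical Inference under Order Restrictions*. Wiley, 1972.

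[4] S. Ben-David, D. Loker, N. Srebro and K. Sridharan. Minimizing the misclassification error rate using a surrogate convex loss. In *ICML*, 2012.

[5] G. Birkhoff. Rings of sets. *Duke Mathematical Journal*, 3, 1937.

[6] A. P. Dawid, S. Lauritzen and M. Parry. Proper local scoring rules on discrete sample spaces. *Annals of Statistics*, 40, 2012.

[7] J. Duchi, K. Khosravi and F. Ruan. Multiclass classification, information, divergence and surrogate risk. *Annals of Statistics*, 46, 2018.

[8] H. Ishikawa. Exact optimization for Markov random fields with convex priors. *IEEE Transactions on Pattern Analysis and Machine Intelligence*, 25, 2003.

[9] T. Kitagawa, S. Sakaguchi and A. Tetenov. Constrained classification and policy learning. arXiv:2106.12886, 2021.

[10] W. Kotłowski and R. Słowiński. On nonparametric ordinal classification with monotonicity constraints. *IEEE Transactions on Knowledge and Data Engineering*, 25, 2013.

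[11] Y. Lee, Y. Lin and G. Wahba. Multicategory support vector machines. *Journal of the American Statistical Association*, 99, 2004.

[12] P. M. Long and R. A. Servedio. Consistency versus realizable H-consistency for multiclass classification. In *ICML*, 2013.

[13] Q. Shi, M. Reid, T. Caetano, A. van den Hengel and Z. Wang. A hybrid loss for multiclass and structured prediction. arXiv:1402.1921, 2014.

[14] A. Tewari and P. L. Bartlett. On the consistency of multiclass classification methods. *Journal of Machine Learning Research*, 8, 2007.

[15] M. Zhang and S. Agarwal. Bayes consistency vs. H-consistency: The interplay between surrogate loss functions and the scoring function class. In *NeurIPS*, 2020.

[16] G. M. Ziegler. *Lectures on Polytopes*. Springer, 1995.
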